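# A SHORT FINITENESS PROOF FOR TOAN'S MODIFICATION OF TUY'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Toan proved that his outer-approximation algorithm for the canonical DC problem, with a bounded convex constraint set and a tolerance ε > 0, stops with an ε-approximate optimal solution or with evidence of infeasibility. We prove this theorem by rounding the values of the cuts at the vertices of the initial polytope. One argument covers both kinds of step. It uses no limits, no distances and no bound on subgradients.

**Keywords:** Canonical DC Optimization, Outer Approximation, Finite Termination, Dickson's Lemma.

## 1. INTRODUCTION

The subject of this note is the canonical DC problem (CDC):

$$\text{minimize } f(x)=\langle c,x\rangle\quad\text{subject to}\quad h(x)\le 0,\quad g(x)\le 0. \tag{1}$$

Here $h:\mathbb R^n\to\mathbb R$ is convex and $D=\{x:h(x)\le0\}$ is bounded. In the canonical problem $g:\mathbb R^n\to\mathbb R$ is concave, so the second constraint is reverse convex. We need only that $g$ be continuous.

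Tuy [2] gave an outer-approximation algorithm for CDC. Toan [1] modified it to generate fewer vertices, and his main result, Theorem 3 of [1], says that the modified algorithm is finite and correct. General convergence conditions for such methods were later given by Bigi, Frangioni and Zhang [3].

The finiteness proofs known to us compare the *trial points*: when subgradients are bounded, a deep cut removes a ball of fixed radius around the current point. One then finishes by compactness, as in Kelley [4], Cheney and Goldstein [5] and Toan [1], or by a packing estimate, as Lan [6, Proposition 1] does for Kelley's method. Pirani [7] uses packing for a smooth DC method.

We compare the *cuts* instead. In an infinite run, some cut exceeds an earlier cut by less than ε at every vertex of the initial polytope, and hence on the whole polytope. The algorithm never produces such a pair. The pair is found by the usual proof of Dickson's lemma [8], which we give in full. Averkov [9] used that lemma to compare cuts in mixed-integer programming. We do not know of an earlier use of it for algorithms of the present type.

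Section 2 recalls the algorithm and the theorem. Section 3 contains the proof. Section 4 compares it with the earlier arguments.

## 2. TOAN'S OUTER-APPROXIMATION ALGORITHM

Fix ε > 0. Let $f^*$ be the infimum in (1), with $f^*=+\infty$ if there is no feasible point.

**Definition.** A point $x^*$ is an *ε-approximate optimal solution* of (1) if

$$h(x^*)\le\varepsilon,\qquad g(x^*)\le0,\qquad f(x^*)\le f^*+\varepsilon .$$

**ALGORITHM** ([1, Algorithm 2])

*Initialization.* Take a nonempty polytope $P_1\supset D$ with vertex set $V_1$, and a number $\gamma^1$ such that $f\le\gamma^1-\varepsilon$ on $D$. Let $w^1$ minimize $f$ on $P_1$, and let $x^1$ minimize $g$ on $P_1$. Throughout, write

$$S_k=\{x\in P_k: f(x)\le\gamma^k-\varepsilon\}.$$

*Step k = 1, 2, ...* Stop if $g(x^k)>0$. Otherwise put $u^k=w^k$ when $g(w^k)\le0$, and let $u^k$ be a zero of $g$ on the segment $[w^k,x^k]$ when $g(w^k)>0$.

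**a.** If $h(u^k)\le\varepsilon$, record $x^*=u^k$, and put $\gamma^{k+1}=f(u^k)$ and $P_{k+1}=P_k$.

**b.** If $h(u^k)>\varepsilon$, take $p^k\in\partial h(u^k)$, and put $\gamma^{k+1}=\gamma^k$ and

$$l_k(x)=h(u^k)+\langle p^k,x-u^k\rangle,\qquad P_{k+1}=\{x\in P_k:l_k(x)\le0\}. \tag{2}$$

Stop if $S_{k+1}$ is empty. Otherwise let $w^{k+1}$ minimize $f$ on $P_{k+1}$, keeping $w^k$ if it lies there. In case b with $x^k\in P_{k+1}$, keep $x^{k+1}=x^k$. In all other cases let $x^{k+1}$ minimize $g$ on $S_{k+1}$. Go to step $k+1$.

**Theorem** ([1, Theorem 3]). *Under the assumptions on (1), the algorithm stops after finitely many steps. If case a has occurred, the last recorded $x^*$ is an ε-approximate optimal solution. If it has not, (1) has no feasible solution.*

**Remark.** The text of [1] contains misprints, which we read as follows.

- Its definition has zeros on all three right-hand sides. We restore the tolerances that the algorithm uses for $h$ and $f$. With zeros the theorem is false (Example 1).
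- It calls $g$ convex, but its test problems and its choice of $x^1$ in $V_1$ treat $g$ as concave. For concave $g$, the minima over $V_1$ and $P_1$ agree. If $g$ is also positive somewhere, as [1] assumes, the feasible set $D\setminus\operatorname{int}\{g\ge0\}$ of [1] is that of (1).
- Its assignment "$P_{k+1}=w^k$" stands for $P_{k+1}=P_k$, $w^{k+1}=w^k$. We have also made explicit the stop at an empty $S_{k+1}$.

## 3. THE SHORT PROOF

**Proof.** A minimizer that survives a cut remains a minimizer. Hence $x^k$ minimizes $g$ on $P_k$ or on $S_k$, and it does so on $S_k$ whenever case a has occurred before step $k$.

*Finiteness.* Assume that the algorithm never stops. Formula (2) attaches an affine function $l_k$ to each step of type b. To each step of type a attach the level cut of Tuy's algorithm,

$$l_k(x)=f(x)-f(u^k)+\varepsilon .$$

Then

$$l_s(u^s)\ge\varepsilon\quad\text{and}\quad l_k(u^s)\le0\qquad\text{whenever } k<s. \tag{3}$$

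The first inequality holds by definition. If step $k$ has type b, the second holds because $u^s\in P_s\subset P_{k+1}$. If step $k$ has type a, then $f(w^j)\le f(u^j)\le f(x^j)\le\gamma^j-\varepsilon$ for every $j>k$. So $\gamma^j$ is nonincreasing for $j>k$, and $f(u^s)\le\gamma^{k+1}-\varepsilon=f(u^k)-\varepsilon$, as required.

For each $v\in V_1$ the numbers $l_k(v)$ are bounded above: by $f(v)-f(w^1)+\varepsilon$ in case a, and by $h(v)$ in case b. A sequence of integers that is bounded above has a nonincreasing subsequence: take a largest term, then a largest later term, and so on. Apply this to the integers $\lfloor l_k(v)/\varepsilon\rfloor$ for each vertex $v\in V_1$ in turn, each time within the subsequence already chosen. Any two indices $k<s$ of the final subsequence satisfy

$$l_s(v)<l_k(v)+\varepsilon\qquad\text{for all } v\in V_1 .$$

Both sides are affine, so the inequality also holds at $u^s\in P_1=\operatorname{conv}V_1$. This contradicts (3).

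*The output.* Let $S_m$ be the last of the sets $S_k$. Under either stopping rule, $S_m$ contains no point with $g\le0$. Also $D\subset P_m$, because every cut (2) satisfies $l_k\le h$. So every feasible point $x$ lies in $P_m\setminus S_m$, that is,

$$f(x)>\gamma^m-\varepsilon. \tag{4}$$

If case a has occurred, then $\gamma^m=f(x^*)$, $h(x^*)\le\varepsilon$ and $g(x^*)\le0$, and (4) gives $f(x^*)\le f^*+\varepsilon$. Otherwise $\gamma^m=\gamma^1$. Then no point of $D$ satisfies (4), so there is no feasible point. ∎

## 4. COMPARISON OF THE PROOFS

The check of the output is Toan's, and the inequalities (3) appear in substance in his proof. The simplification is in the passage from (3) to finiteness. The table lists what each method needs for it. The middle column is the method of [6] applied to (3).

| | Toan [1] | Packing | Section 3 |
|---|---|---|---|
| Finiteness arguments | two, one for each case | one | one |
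| Facts about $h$ | subgradient inequality, and boundedness of $\partial h$ on $P_1$ | the same two facts | subgradient inequality |
| Metric estimate for $\langle p^k,u^s-u^k\rangle$ | needed | needed | none |
| Source of finiteness | a count of the decreases of $\gamma^k$, then Bolzano–Weierstrass | a count of separated points in a bounded set | a nonempty set of integers bounded above has a maximum |

The boundedness of $\partial h$ on compact sets is a separate theorem of convex analysis [10, Theorem 24.7]. It is used tacitly in [1] to pass from a convergent subsequence to the inequality $\langle p^k,u^s-u^k\rangle>-\varepsilon$. Packing has the advantage of bounding the total number of steps. The theorem asserts no such bound, and our proof gives none.

Section 3 never evaluates $h$ outside $P_1$, and the only property of $h$ it uses is $l_k\le h$ there. It therefore also proves the following statement, in which the subgradients may be unbounded.

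**Corollary.** *The theorem remains true if $h$ is a real function defined only on $P_1$, with $D=\{x\in P_1:h(x)\le0\}$, provided each step of type b is supplied with a vector $p^k$ such that $l_k\le h$ on $P_1$.*

Of the two examples below, the first explains our reading of the definition. The second shows that the separation of trial points, on which the earlier arguments rest, can fail in the setting of the corollary.

**Example 1.** Let

$$f(x)=x,\quad h(x)=|x|-1,\quad g(x)=\left(x+\tfrac54\right)\left(\tfrac12-x\right),\quad P_1=\left[-\tfrac54,1\right],\quad\varepsilon=\tfrac12 .$$

The feasible set is $[\frac12,1]$. The first step records $x^*=w^1=-\frac54$, and $S_2$ is empty. The output has $h(x^*)=\frac14>0$, so exact feasibility cannot be claimed for this algorithm.

**Example 2.** For $0<\delta<\frac1{16}$ let

$$f(x)=x,\quad h(x)=\tfrac12-\sqrt x,\quad g(x)=\delta-x,\quad P_1=[0,1],\quad\varepsilon=\tfrac14 .$$

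Then $u^1=\delta$, the first cut is $x\ge\sqrt\delta-\delta$, and $u^2=\sqrt\delta-\delta$. Thus $|u^2-u^1|<\sqrt\delta$, and the distance between trial points has no positive lower bound in terms of $f$, $h$, $P_1$ and ε. The corollary still applies, because every trial point is at least δ and so $h$ has a tangent there.
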